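# On Maximizing Unbiased Multilevel Log-Likelihood Estimators For Deep Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum simulated likelihood fixes a set of Monte Carlo draws and maximizes the resulting log-likelihood estimate. Since that estimate is biased, consistency requires ever more draws per observation. Multilevel Monte Carlo (MLMC) removes the bias at finite expected cost, and we ask whether the unbiased estimate can be maximized instead. We prove that it cannot. For linear Gaussian models and Bernoulli autoencoders of any fixed size, it is unbounded above with probability tending to one as the dataset grows. We determine the exact exponent of the weight range at which uniform convergence breaks down, and show that every unbiased estimator that commutes with rescaling the weights has a related defect. Finally, we introduce a level-dependent floor that preserves unbiasedness, finite variance and cost, and makes global maximization strongly consistent over the unrestricted parameter space.

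## 1 INTRODUCTION

A latent variable model specifies a joint density $p_\theta(x,z)$ and is fitted to data $x_1,\dots,x_n$ through

$$L_n(\theta)=\frac1n\sum_{i=1}^n\log p_\theta(x_i),\qquad p_\theta(x)=\int p_\theta(x,z)\,dz. \tag{1}$$

When the integral is intractable, a classical approach replaces it by an average of $k$ importance weights, freezes the draws, and passes the result to a deterministic optimizer. The expected objective is then the IWAE bound (Burda et al., 2016), and consistency generally requires $k\to\infty$.

Goda and Ishikawa (2019) and Shi and Cornish (2021) use MLMC to estimate $\log p_\theta(x)$ without bias, with finite variance and finite expected cost. Their random sample size does not depend on $\theta$. One finite set of draws therefore defines a whole function of $\theta$ that is unbiased at every point. These works differentiate the function once and then redraw. We ask what happens when it is maximized.

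In Section 3, we show that it has no maximizer with probability tending to one, even for models whose exact log-likelihood is never positive. In Section 4, we find how far the weights may vary before uniform convergence fails. In Section 5, we show that no scale-equivariant debiasing scheme avoids unbounded overestimation. In Section 6, we give up equivariance and obtain an exactly unbiased objective whose global maximization is consistent, using a bounded expected number of draws per observation. Proofs are in the Appendix.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Setup and Problem Statement

The observations are i.i.d., and $\theta$ ranges over a subset of a Euclidean space. We fix a Gaussian encoder $q(z|x)$ whose mean and covariance log-eigenvalues are bounded uniformly in $x$. This allows $q=\mathcal N(0,I)$, and it allows any nondegenerate Gaussian encoder when $x$ takes finitely many values. The weights $w_\theta(x,z)=p_\theta(x,z)/q(z|x)$ are assumed positive and continuous in $\theta$.

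We use two running examples, both with prior $z\sim\mathcal N(0,I)$ and arbitrary dimensions.

- **Model G.** Here $x|z\sim\mathcal N(b+Wz,I)$ and $\theta=(b,W)$.
- **Model B.** Here $x\in\{0,1\}^D$ has conditionally independent coordinates. Its logits are a fully connected network in $z$, with a fixed architecture, tanh, ReLU or leaky ReLU units, and an affine output layer. With no hidden layer, this is a logistic random effects model.

In both models $p_\theta(x|z)\le1$. Hence $L_n\le0$, and every frozen IWAE objective is bounded above.

### 2.2 Multilevel Estimators (Shi and Cornish, 2021)

Given $x$, take two independent i.i.d. sequences from $q(\cdot|x)$, called the odd and even draws. Let $O_k$ and $E_k$ be the averages of $w_\theta$ over the first $2^k$ draws of each, and set

$$\Delta_k=\log\frac{O_k+E_k}{2}-\frac{\log O_k+\log E_k}{2}=\log\cosh\Big(\frac12\log\frac{O_k}{E_k}\Big)\ge0. \tag{2}$$

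Independently, draw $K$ with $\mathbb P(K=k)=r(1-r)^k$, and write $\gamma=-\log_2(1-r)$. We assume

$$\tfrac12<r<\tfrac34,\qquad\text{that is,}\qquad 1<\gamma<2.$$

This covers every $r$ admitted by Theorem 2 of Shi and Cornish (2021). The estimator is

$$\hat\ell(\theta)=I_0+\sum_{k\ge0}\omega_k\Delta_k, \tag{3}$$

where $I_0$ is the mean of $\log w_\theta$ over the $2^{K+1}$ draws used. The single sample estimator has $\omega_k=\mathbf 1\{K=k\}/\mathbb P(K=k)$. The Russian roulette estimator has $\omega_k=\mathbf 1\{K\ge k\}/\mathbb P(K\ge k)$. We treat both together, using

$$\mathbb E\omega_k=1,\qquad 0\le\omega_k\le2\cdot2^{\gamma k}\,\mathbf 1\{K\ge k\},\qquad \omega_K\ge2^{\gamma K}. \tag{4}$$

Each observation receives its own level and draws, which are shared across all $\theta$. The *frozen multilevel objective* is $\hat L_n(\theta)=n^{-1}\sum_i\hat\ell_i(\theta)$.

### 2.3 Optimization with Frozen Draws

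The need for growing $k$ in simulated likelihood is classical (Gouriéroux and Monfort, 1991; Lee, 1995). Chérief-Abdellatif et al. (2025) develop asymptotics for IWAE, again with $k\to\infty$. Sinha and Chakrabarty (2024) study multilevel sample average approximation. The usual theory of such approximations uses compactness and an integrable envelope, neither of which is available here. Blanchet et al. (2019) work in the opposite order, optimizing first and debiasing afterwards.

Two earlier observations are close in spirit to ours. A frozen ELBO can be unbounded when there are fewer draws than latent dimensions (Burroni et al., 2024; Giordano et al., 2024). Unbiased risk estimates in positive-unlabeled learning can be driven negative by flexible classifiers (Kiryo et al., 2017). The failure below needs only a two-parameter submodel, and its probability tends to one as the data and the draws accumulate.

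## 3 UNBOUNDEDNESS OF THE MULTILEVEL OBJECTIVE

### 3.1 Definition

Let $\zeta$ denote the first coordinate of $z$. We call a model *scalable* if it contains parameters $\theta(s,a)$, for $s,a>0$, such that for all $x,z$,

$$\lim_{s\to\infty}s^{-1}\log w_{\theta(s,a)}(x,z)=-g(x,\zeta-a), \tag{5}$$

where $g$ has the following properties:

1. $0\le g(x,t)\le C(x)(|t|+t^2)$ with $\mathbb E\,C(x)^2<\infty$.
2. For some $c(a)>0$ and every $t$, we have $g(x,t-a)/c(a)\to A(x)$ as $a\to\infty$, where $A$ is finite and not almost surely zero.

Model G is scalable. Take $b+Wz=\sqrt s\,(\zeta-a)v$ for a unit vector $v$. Then $g=t^2/2$, $c(a)=a^2$ and $A=1/2$.

Model B is also scalable. Pass $a-\zeta$ through one unit in each layer and scale the output, so that every logit equals $s\,h(a-\zeta)$, where $h$ is the iterated activation. If $x$ has $D_0$ zeros and $D_1$ ones, then

$$g(x,t)=D_0\,h(-t)_++D_1\,h(-t)_-,\qquad c(a)=h(a),\qquad A=D_0.$$

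If $D_0=0$ almost surely, reverse the sign of the logits.

### 3.2 Main Result

**Theorem 1.** *For every scalable model and both estimators (3),*

$$\lim_{n\to\infty}\mathbb P\Big(\sup_\theta\hat L_n(\theta)=+\infty\Big)=1.$$

*In particular, this holds for Models G and B under any data distribution.*

The failure is not caused by infinite pointwise variance. When $q$ is the prior, the weights in both models are bounded and have a small negative moment. The finite variance theorem of Shi and Cornish (2021) then applies at every $x$ and $\theta$.

Intuitively, along $\theta(s,a)$ the exact log-likelihood falls at most logarithmically in $s$. The term $I_0$ falls linearly and the correction rises linearly, and their slopes cancel only in expectation. On one such path, the empirical slope is thus positive about half the time. Widely separated values of $a$ give almost uncorrelated slopes, so some slope is positive.

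## 4 RESTRICTING THE RANGE OF THE WEIGHTS

A natural response is to maximize over a growing set $\Theta_n$. Suppose that, for constants $\beta,B>0$, all large $n$, and all $\theta,\theta'\in\Theta_n$,

$$|\theta|\le n^B,\qquad n^{-\beta}\le w_\theta\le1,\qquad|\log w_\theta-\log w_{\theta'}|\le n^B(1+|z|)\,|\theta-\theta'|. \tag{6}$$

**Theorem 2.**

*(a) If (6) holds with $\beta<1/\gamma$, then $\sup_{\Theta_n}|\hat L_n-L_n|\to0$ in probability.*

*(b) Take Model B with scalar $x$ and $z$, one hidden layer of four ReLU units, and $q$ equal to the prior. The sets*

$$\Theta_n=\{\theta:\ |\theta|\le n,\ \ n^{-\beta}\le p_\theta(1|z)\le1-n^{-\beta}\text{ for all }z\}$$

*satisfy (6). If $\beta>1/\gamma$, then $\sup_{\Theta_n}\hat L_n/\log n\to+\infty$ in probability.*

The critical ratio $n^{1/\gamma}$ is the order of the largest batch of draws in the dataset. Above it, one weight can dominate even that batch. The corresponding range of log-weights is small: for $n=60{,}000$ and $r=0.6$, $(\log n)/\gamma$ is about 8 nats.

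## 5 OTHER UNBIASED ESTIMATORS

### 5.1 Definition

A *weight-based estimator* receives $x$ and an independent random seed. It reads the values $y_j=\log w_\theta(x,z_j)$ one at a time, for i.i.d. $z_j\sim q(\cdot|x)$. It stops at a stopping time $\tau$, almost surely finite for each $\theta$, and returns $Y(\theta)$. It has no other access to $\theta$ or to the draws.

We call it *unbiased* if, for each $\theta$, $Y(\theta)$ is integrable and $\mathbb E[Y(\theta)|x]=\log p_\theta(x)$. We call it *equivariant* if adding a constant to all the $y_j$ leaves $\tau$ unchanged and adds the same constant to $Y$.

The estimators (3) are equivariant for any law of $K$, as is SUMO (Luo et al., 2020). The definition also allows the sample size to adapt to the weights. As before, seeds and draws are independent across observations and shared across $\theta$.

### 5.2 An Impossibility Result

**Theorem 3.** *Let $q$ be the prior, and let $Y$ be an unbiased equivariant weight-based estimator. Assume one of the following:*

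*(a) The model is G, $\mathbb E|x|^2<\infty$, and $\inf_\theta\mathbb P(\tau\le m)>0$ for some $m$.*

*(b) The model is B with scalar $x$ and $z$ and one ReLU unit, and $\mathbb P(x=1)>0$.*

*Then, almost surely,*

$$\limsup_{n\to\infty}\ \sup_\theta\frac1n\sum_{i=1}^nY_i(\theta)=+\infty. \tag{7}$$

The condition on $\tau$ in (a) holds if the expected cost is bounded over $\theta$, or if the sample size is chosen independently of $\theta$. Part (b) places no restriction on cost. The conclusion differs from that of Theorem 1 in that it concerns infinitely many $n$, rather than a typical large $n$.

## 6 FLOORED MLMC LOG-LIKELIHOOD ESTIMATOR

### 6.1 Definition

Theorem 3 shows that a remedy must refer to the absolute scale of the weights. Fix any $\varepsilon>0$, and let

$$\varepsilon_k=\frac{\varepsilon}{k+1},\qquad f_k(u)=\log\max(u,\varepsilon_k).$$

Using the same level and draws as (3), define

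$$\tilde\Delta_k=f_{k+1}\Big(\frac{O_k+E_k}{2}\Big)-\frac{f_k(O_k)+f_k(E_k)}2,\qquad
\tilde\ell(\theta)=\frac{f_0(O_0)+f_0(E_0)}2+\sum_{k\ge0}\omega_k\tilde\Delta_k. \tag{8}$$

Let $\tilde L_n$ be the average of $\tilde\ell$ over the observations.

Trimming small simulated likelihoods is a familiar device (Fermanian and Salanié, 2004). Here the floor vanishes along the levels rather than with $n$, so it introduces no bias. An absolute scale also appears in inverse binomial sampling (van Opheusden et al., 2020) and in Taylor estimators with a fixed expansion point (Chopin et al., 2024).

### 6.2 Theoretical Guarantees

Write $H^2(\theta)=\int(\sqrt{p_\theta}-\sqrt{p_{\theta^*}})^2$ for the squared Hellinger distance between the marginals of $x$.

**Theorem 4.**

*(a) Fix $x$ and $\theta$. If $\mathbb E_q w_\theta^{1+\delta}<\infty$ for some $\delta>0$, then $\tilde\ell(\theta)$ is integrable with mean $\log p_\theta(x)$. If $\mathbb E_qw_\theta^{2+2\alpha}<\infty$ for some $\alpha\in(\gamma-1,1]$, its variance is finite.*

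*(b) Let $x_i\sim p_{\theta^*}$ with $\mathbb E|\log p_{\theta^*}(x)|<\infty$. Suppose $\{w_\theta\}$ is a VC-subgraph class of functions of $(x,z)$, and $F=\sup_\theta w_\theta$ satisfies $\mathbb EF^{1+\delta}<\infty$ for some $\delta>0$. Then, almost surely,*

$$\sup_\theta\tilde L_n(\theta)\to\mathbb E\log p_{\theta^*}(x),$$

*and $H(\hat\theta_n)\to0$ for every sequence with $\tilde L_n(\hat\theta_n)\ge\sup_\theta\tilde L_n(\theta)-o(1)$.*

*(c) The assumptions of (b) hold for well-specified Models G and B, with unrestricted parameters and any encoder allowed in Section 2.1.*

Part (a) has the same positive moment condition and range of $r$ as Theorem 2 of Shi and Cornish (2021), and needs no negative moment. Part (b) needs neither compactness nor finite variance.

The key is that $f_k$ is $\varepsilon_k^{-1}$-Lipschitz and decreases with $k$. The positive part of each correction is then controlled by the absolute error of the weight averages. Unlike the relative error, this is small uniformly in $\theta$.

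## 7 CONCLUSION

Unbiasedness and finite variance at every parameter value do not make a simulated log-likelihood suitable for global maximization. The multilevel objective is unbounded with probability tending to one, and a change of scheme cannot prevent unbounded overestimation while equivariance is kept. A vanishing floor restores consistency at the same sampling cost.

These results concern frozen draws, so they do not conflict with stochastic gradient training that redraws at each step. Theorem 4 is asymptotic, and we have not addressed convergence rates or the practical choice of $\varepsilon$.

## References

J. Blanchet, P. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

Y. Burda, R. Grosse, and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

J. Burroni, J. Domke, and D. Sheldon. Sample average approximation for black-box variational inference. *UAI*, 2024.

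B.-E. Chérief-Abdellatif, R. Douc, A. Doucet, and H. Marival. On the asymptotics of importance weighted variational inference. arXiv:2501.08477, 2025.

N. Chopin, F. Crucinio, and S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

J.-D. Fermanian and B. Salanié. A nonparametric simulated maximum likelihood estimation method. *Econometric Theory*, 2004.

R. Giordano, M. Ingram, and T. Broderick. Black box variational inference with a deterministic objective. *JMLR*, 2024.

T. Goda and K. Ishikawa. Multilevel Monte Carlo estimation of log marginal likelihood. arXiv:1912.10636, 2019.

C. Gouriéroux and A. Monfort. Simulation based inference in models with heterogeneity. *Annales d'Économie et de Statistique*, 1991.

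R. Kiryo, G. Niu, M. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*, 2017.

M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.

L.-F. Lee. Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. *Econometric Theory*, 1995.

Y. Luo et al. SUMO: Unbiased estimation of log marginal probability for latent variable models. *ICLR*, 2020.

Y. Shi and R. Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. *AISTATS*, 2021.

D. Sinha and S. Chakrabarty. Multilevel Monte Carlo in sample average approximation: Convergence, complexity and application. arXiv preprint, 2024.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

A. van der Vaart and J. Wellner. Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. *High Dimensional Probability II*, 2000.

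B. van Opheusden, L. Acerbi, and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Computational Biology*, 2020.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

## APPENDIX

Throughout, $Z=p_\theta(x)$ and $d_k=|O_k/Z-1|+|E_k/Z-1|$. Constants $C$ may change between lines. From (2),

$$\tfrac12\big|\log\tfrac{O_k}{E_k}\big|-\log2\le\Delta_k\le\tfrac12\big|\log\tfrac{O_k}{E_k}\big|,\qquad \Delta_k\le\tfrac12d_k^2\ \text{ if }O_k,E_k\ge Z/2. \tag{9}$$

From (4), $\|\omega_k\|_2\le\sqrt2\,2^{\gamma k/2}$.

### A Proof of Theorem 1

**Step 1: the slope.** Fix $a$ and consider one observation. Let $m_k^O$ and $m_k^E$ be the minima of $g(x,\zeta-a)$ over the first $2^k$ odd and even draws. Let $\bar g$ be its mean over the $2^{K+1}$ draws used. By (5), $s^{-1}\log O_k\to-m_k^O$, and likewise for $E_k$. Since (3) is a finite sum,

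$$s^{-1}\hat\ell(\theta(s,a))\to T(a):=-\bar g+\sum_k\omega_k\delta_k,\qquad\delta_k=\frac{m_k^O+m_k^E}2-\min(m_k^O,m_k^E).$$

Thus $\sup_\theta\hat L_n=\infty$ whenever $\sum_{i\le n}T_i(a)>0$ for some $a$.

**Step 2: the slope is centered and square integrable.** Let $R$ be the distance from $a$ to the nearest of $N$ draws of $\zeta$. The density of $\zeta$ on $[a-1,a+1]$ is at least some $\rho>0$, uniformly in $x$. Therefore

$$\mathbb P(R>t\mid x)\le
\begin{cases}e^{-2\rho Nt},&t\le1,\\ e^{-2\rho(N-1)}\,\mathbb P(|\zeta-a|>t\mid x),&t>1.\end{cases}$$

Integrating gives $\mathbb E[R^2+R^4\mid x]\le C_aN^{-2}$. Property 1 of $g$ then gives $\|m_k^O\|_2\le C_a2^{-k}$. By independence of $K$,

$$\|\omega_k\delta_k\|_2\le C_a2^{(\gamma/2-1)k},$$

which is summable. Also $\|\bar g\|_2\le\|m_0^O\|_2$, so $T(a)\in L^2$.

The variable $\min(m_k^O,m_k^E)$ has the law of $m_{k+1}^O$. Hence

$$\mathbb ET(a)=-\mathbb Em_0^O+\sum_k(\mathbb Em_k^O-\mathbb Em_{k+1}^O)=0.$$

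**Step 3: distant slopes decorrelate.** Let $a\to\infty$. Only finitely many draws enter $T(a)$, so property 2 gives $T(a)/c(a)\to-A(x)$ almost surely.

If $T(a)/c(a)$ were bounded in $L^2$ along a subsequence, uniform integrability and Step 2 would give $\mathbb EA=0$. This is impossible, because $A\ge0$ is not almost surely zero. Thus $\|T(a)\|_2/c(a)\to\infty$, and

$$U_a:=T(a)/\|T(a)\|_2\to0\quad\text{almost surely}.$$

For any $V\in L^2$, the products $U_aV$ are uniformly integrable by Cauchy–Schwarz, so $\mathbb E[U_aV]\to0$.

**Step 4: conclusion.** Fix $J$. By Step 3, we can choose $a_1,\dots,a_J$ successively so that the covariance matrix $\Sigma$ of $(U_{a_j})_{j\le J}$ is as close to the identity as we wish. Choose it close enough that $\mathcal N(0,\Sigma)$ gives the closed negative orthant probability at most $2^{1-J}$. By the multivariate central limit theorem,

$$\limsup_n\mathbb P\Big(\sum_{i\le n}T_i(a_j)\le0\text{ for all }j\le J\Big)\le2^{1-J}.$$

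Since $J$ is arbitrary, Step 1 completes the proof. ∎

### B Proof of Theorem 2

**Part (a).** Choose $\eta>0$ with $\beta+4\eta<1/\gamma$, and put

$$k_*=\lceil(1+\eta)\gamma^{-1}\log_2n\rceil,\qquad b_k=n^{\beta+\eta}2^{-k}.$$

The event $\mathcal A=\{\max_iK_i\le k_*\}$ has probability at least $1-n^{-\eta}$. Condition on the data and fix $\theta\in\Theta_n$. All the bounds below are uniform in both.

We have $0\le w_\theta/Z\le n^\beta$. When $b_k\le1/4$, the multiplicative Chernoff bound gives

$$\mathbb P\big(|O_k/Z-1|>\sqrt{b_k}\big)\le2e^{-n^\eta/3}. \tag{10}$$

In that case (9) gives $\Delta_k\le2b_k$ outside an event of probability $4e^{-n^\eta/3}$. When $b_k>1/4$, we always have $\Delta_k\le\frac12\log n\le2b_k\log n$. So for every $k$ and $n\ge3$,

$$\mathbb P(\Delta_k>2b_k\log n)\le4e^{-n^\eta/3}. \tag{11}$$

Define $Q=\sum_{k\le k_*}\omega_k\min(\Delta_k,2b_k\log n)$. For large $n$,

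$$0\le Q\le Cn^{\beta+\eta}2^{(\gamma-1)k_*}\log n\le n^{1-2\eta},\qquad \mathbb EQ\le\mathbb E\log O_{k_*+1}-\mathbb E\log O_0\le\log n.$$

By telescoping, (10) and (11),

$$|\mathbb E[I_0+Q]-\log Z|\le2\sqrt{b_{k_*+1}}+C(\log n)^2e^{-n^\eta/3}\to0.$$

Apply Bernstein's inequality to the $Q_i$, whose variances are at most $n^{1-2\eta}\log n$. Apply Hoeffding's inequality to the $I_{0,i}\in[-\log n,0]$. On $\mathcal A$, we have $\hat\ell_i=I_{0,i}+Q_i$ for all $i$, unless one of the $n(k_*+1)$ events in (11) occurs. For each $t>0$ and large $n$, it follows that

$$\mathbb P\big(\mathcal A\cap\{|\hat L_n(\theta)-L_n(\theta)|>t\}\big)\le e^{-n^\eta/4}. \tag{12}$$

On $\mathcal A$, polynomially many draws are used. With probability tending to one, they all have norm at most $n$. The logarithm of an average is 1-Lipschitz in the log-weights for the supremum norm. So (4) and (6) make $\hat L_n$ Lipschitz on $\Theta_n$, with a constant polynomial in $n$. The same holds for $L_n$, since $Z\ge n^{-\beta}$ and $|w_\theta-w_{\theta'}|\le|\log w_\theta-\log w_{\theta'}|$.

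A net of $\Theta_n$ of polynomial size therefore approximates the supremum to within $o(1)$. A union bound in (12) over this net proves (a).

**Part (b).** Condition (6) holds with $B=2$, because the log-sigmoid and ReLU functions are 1-Lipschitz. By symmetry, assume $\mathbb P(x=1)\ge1/2$.

Let $k_n$ be the largest integer with $2^{\gamma k_n}\le n$, and put $N=2^{k_n}$. Fix $J$, and for large $n$ define

$$S=\{i\le n:\ x_i=1,\ k_n-J<K_i\le k_n\},\qquad V=\frac1n\sum_{i\in S}2^{\gamma K_i}.$$

Then

$$\mathbb EV=Jr\,\mathbb P(x=1)\ge\frac J4,\qquad \operatorname{Var}V\le\frac1n\sum_{k\le k_n}2^{\gamma k}\le2,\qquad\mathbb E|S|\le2^{\gamma J}.$$

In particular, $\mathbb P(V<J/8)\le128/J^2$.

Divide $[0,1]$ into $N$ equal cells. Call a cell *good* if, for every $i\in S$, some odd draw used by $i$ lies in its middle third and no even draw used by $i$ lies in the cell.

Condition on the data and levels, with $|S|\le m$. Each cell has Gaussian mass at most $1/(2N)$, and its middle third has mass at least $1/(15N)$. So a cell is good with probability at least

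$$\rho=\Big[\tfrac12\big(1-e^{-2^{-J}/15}\big)\Big]^m>0.$$

The number $G$ of good cells depends on at most $2mN$ independent draws, and changing one draw changes $G$ by at most 2. The Efron–Stein inequality gives $\operatorname{Var}G\le4mN$. Hence $\mathbb P(G=0)\le4m/(\rho^2N)\to0$. Since $|S|$ is tight, a good cell exists with probability tending to one.

Given a good cell, let $t_0<t_1<t_2<t_3$ be its endpoints and trisection points. With $\Lambda=\log(n^\beta-1)$, choose the logit

$$-\Lambda+6\Lambda N\big[(z-t_0)_+-(z-t_1)_+-(z-t_2)_++(z-t_3)_+\big].$$

It equals $\Lambda$ on the middle third, equals $-\Lambda$ outside the cell, and lies between these values elsewhere. Its parameters are $O(n^{1/\gamma}\log n)$, so it belongs to $\Theta_n$ for large $n$.

For $i\in S$, we have $E_{K_i}=n^{-\beta}$ and $O_{K_i}\ge\frac12n^{-1/\gamma}$. By (9), $\Delta_{K_i}\ge\frac14(\beta-1/\gamma)\log n$ for large $n$. All other corrections are nonnegative, and $I_0\ge-\beta\log n$ for every observation. Using $\omega_K\ge2^{\gamma K}$,

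$$\frac{\sup_{\Theta_n}\hat L_n}{\log n}\ge-\beta+\frac{J(\beta-1/\gamma)}{32}$$

with probability at least $1-128/J^2-o(1)$. Let $J\to\infty$. ∎

### C Proof of Theorem 3

The first lemma follows from classical random walk duality (Feller, 1971, Chapter XII). We include the argument.

**Lemma 5.** *Let $S_n$ be a random walk with $S_0=0$ and integrable increment $X$ of mean $-c<0$. Then $\mathbb P(S_n\le0\text{ for all }n)\le2c/\mathbb E|X|$.*

*Proof.* Call the probability $\pi$, and let $\sigma=\inf\{n\ge1:S_n\le0\}$. By time reversal,

$$\mathbb P(\sigma>n)=\mathbb P(S_n>S_j\text{ for all }0\le j<n).$$

The walk therefore first attains its overall maximum at time $n$ with probability $\pi\,\mathbb P(\sigma>n)$. The maximum is attained because $S_n\to-\infty$. Summing over $n$ gives $\pi>0$ and $\mathbb E\sigma=1/\pi$. By Wald's identity,

$$c/\pi=\mathbb E[-S_\sigma]\ge\mathbb EX_-\ge\tfrac12\mathbb E|X|.\qquad∎$$

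**Lemma 6.** *Let $Y(\theta_s)$ be integrable with mean $\mu_s$, for $s=1,2,\dots$. If $\mathbb E|Y(\theta_s)|/(1+|\mu_s|)\to\infty$, then (7) holds almost surely.*

*Proof.* Fix positive integers $N,M$. Form a random walk from successive blocks of $N$ observations, with increments distributed as

$$X=\frac1N\sum_{i=1}^NY_i(\theta_s)-M-|\mu_s|.$$

Its mean is $-c_s$, where $M\le c_s\le M+2|\mu_s|$. Jensen's inequality, conditionally on $Y_1(\theta_s)$, gives

$$\mathbb E|X|\ge\frac{\mathbb E|Y(\theta_s)|-|\mu_s|}{N}-c_s.$$

Hence $c_s/\mathbb E|X|\to0$.

Consider the event that $n^{-1}\sum_{i\le n}Y_i(\theta_s)\le M$ for all $s$ and all $n\ge N$. On this event, none of these walks becomes positive. By Lemma 5, the event has probability zero. Take a union over $N$ and $M$. ∎

It remains to verify the hypothesis of Lemma 6.

**Part (a).** Let $\theta_s$ have $b=0$ and $Wz=\sqrt s\,\zeta v$, with $|v|=1$. The marginal is $\mathcal N(0,I+svv^\top)$, so $|\mu_s|=O(\log s)$. For a function $\kappa$ that does not depend on $s$,

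$$\frac{y_j}s=\frac{\kappa(x)}s-\frac12\Big(\zeta_j-\frac{v^\top x}{\sqrt s}\Big)^2.$$

Translations are continuous in $L^1$. So for each $x$, the law of $y_j/s$ converges in total variation to the law of $-\zeta^2/2$, which has a density. Consequently, shifting $y_j$ by any $o(s)$ amount changes its conditional law by $o(1)$ in total variation.

Fix $R>0$, put $u=R\log s$, and consider the disjoint events

$$\mathcal B_j=\{\tau\le m,\ |Y+3ju|\le u\},\qquad j=0,\dots,J-1.$$

By equivariance, $\mathcal B_j$ occurs exactly when $\mathcal B_0$ occurs for the input shifted by $3ju$. Given $x$, these events depend only on the seed and the first $m$ log-weights. Therefore

$$\mathbb P(\mathcal B_j\mid x)=\mathbb P(\mathcal B_0\mid x)+o(1).$$

Disjointness gives $\limsup_s\mathbb P(\mathcal B_0\mid x)\le1/J$ for every $J$. By dominated convergence, $\mathbb P(\mathcal B_0)\to0$. It follows that

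$$\liminf_s\frac{\mathbb E|Y(\theta_s)|}{\log s}\ge R\,\inf_\theta\mathbb P(\tau\le m).$$

Since $R$ is arbitrary, Lemma 6 applies.

**Part (b).** Let $\theta_s$ have logit $s(z_+-1)$. Then $p_{\theta_s}(1)\to\mathbb P(z>1)\in(0,1)$, so $\mu_s$ is bounded.

The model includes constant logits, so the estimator stops almost surely on a constant input when $x=1$. By equivariance, the same holds on the all-zero input. Thus there are an integer $m$ and a set of seeds of probability $\rho>0$ for which this input gives $\tau\le m$ and $|Y|\le m$.

Suppose the seed is in this set, $x=1$, and $z_1,\dots,z_m<0$. The first $m$ log-weights then all equal $-\log(1+e^s)$, so $Y(\theta_s)\le m-s$. Hence

$$\mathbb E|Y(\theta_s)|\ge\rho\,2^{-m}\,\mathbb P(x=1)\,(s-m)\to\infty,$$

and Lemma 6 applies. ∎

### D Proof of Theorem 4

The Lipschitz property of $f_k$ gives

$$\tilde\Delta_k=f_{k+1}(Z)-f_k(Z)+\xi_k,\qquad|\xi_k|\le\frac{|O_k-Z|+|E_k-Z|}{\varepsilon_{k+1}}. \tag{13}$$

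The differences $f_{k+1}(Z)-f_k(Z)$ are nonpositive and sum to $\log Z-f_0(Z)$. We also use $|f_k(u)|\le|\log\varepsilon_k|+u$.

**Part (a).** We may assume $\delta\le1$. The von Bahr–Esseen inequality gives $\mathbb E|O_k-Z|\le C2^{-k\delta/(1+\delta)}$. By (13), $\sum_k\mathbb E|\tilde\Delta_k|<\infty$. We may therefore take expectations term by term and telescope:

$$\mathbb E\tilde\ell=\lim_J\mathbb Ef_J(O_J)=\lim_Jf_J(Z)=\log Z.$$

For the variance, take $k$ large enough that $\varepsilon_k\le Z/2$.

- If $d_k\le1/2$, no floor is active, and (9) gives $0\le\tilde\Delta_k\le d_k^2/2$.
- If $d_k>1/2$, then (13) gives $|\tilde\Delta_k|\le Zd_k/\varepsilon_{k+1}$.

In both cases $\tilde\Delta_k^2\le C(k+2)^2d_k^{2+2\alpha}$. The Marcinkiewicz–Zygmund inequality gives $\mathbb Ed_k^{2+2\alpha}\le C2^{-(1+\alpha)k}$. Thus

$$\|\omega_k\tilde\Delta_k\|_2\le C(k+2)\,2^{(\gamma-1-\alpha)k/2},$$

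which is summable. The finitely many remaining terms are square integrable.

**Part (b).** We use three standard facts. The first two are in van der Vaart and Wellner (1996, Sections 2.4, 2.6 and 2.14). The third is Theorem 3 of van der Vaart and Wellner (2000).

1. For a VC-subgraph class bounded by $t$, the expected supremum of the absolute error of an $N$-sample mean is at most $CtN^{-1/2}$. The constant depends only on the VC index.
2. A VC-subgraph class with an integrable envelope is Glivenko–Cantelli.
3. A continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope.

Continuity in $\theta$ supplies the required measurability.

Let $R_k=\mathbb E\sup_\theta|O_k-Z|$, with the expectation also taken over $x$. Apply fact 1, conditionally on $x$, to the class $\{w_\theta\mathbf 1\{F\le t\}\}$, whose VC index is no larger than that of $\{w_\theta\}$. This gives

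$$R_k\le Ct2^{-k/2}+2t^{-\delta}\,\mathbb EF^{1+\delta}.$$

Taking $t=2^{k/4}$ shows that $R_k$ decays geometrically.

Fix $J\ge1$, and let $\tilde\ell^{<J}$ be (8) with the sum restricted to $k<J$. It is a continuous function of finitely many weights and bounded coefficients, and it has an integrable envelope. By facts 2 and 3, its empirical mean converges almost surely, uniformly in $\theta$, to

$$\mathbb Ef_J(O_J)\le\mathbb Ef_J(p_\theta(x))+R_J/\varepsilon_J.$$

By (13), the remaining terms satisfy

$$\sup_\theta\big(\tilde\ell-\tilde\ell^{<J}\big)\le\sum_{k\ge J}\omega_k\sup_\theta|\xi_k|.$$

The right side has mean at most $2\sum_{k\ge J}R_k/\varepsilon_{k+1}$. By the strong law, there are therefore constants $\eta_J\to0$ such that, almost surely, for every $J$,

$$\limsup_n\ \sup_\theta\big[\tilde L_n(\theta)-\mathbb Ef_J(p_\theta(x))\big]\le\eta_J. \tag{14}$$

Write $p_*=p_{\theta^*}$, $L_*=\mathbb E\log p_*(x)$ and $\lambda=\sqrt{\varepsilon_J}$. We have

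$$\max(p_\theta,\varepsilon_J)\le(p_\theta+\lambda p_*)\max(1,\lambda/p_*).$$

Using $\log u\le2(\sqrt u-1)$ and $\mathbb E\sqrt{p_\theta/p_*}=1-H^2(\theta)/2$, we obtain

$$\mathbb Ef_J(p_\theta(x))\le L_*-H^2(\theta)+2\sqrt\lambda+\mathbb E\log^+(\lambda/p_*).$$

The last two terms do not depend on $\theta$. They vanish as $J\to\infty$, by dominated convergence. Together with (14), this gives, almost surely,

$$\limsup_n\ \sup_\theta\big[\tilde L_n(\theta)+H^2(\theta)\big]\le L_*. \tag{15}$$

Finally, $\tilde\ell(\theta^*)$ is jointly integrable, by (13), the bound on $R_k$ and $\mathbb E|\log p_*|<\infty$. Its mean is $L_*$ by part (a), so $\tilde L_n(\theta^*)\to L_*$ almost surely. Combining this with (15) proves both claims.

**Part (c).** In both models, the map $(\theta,x,z)\mapsto p_\theta(x|z)$ is definable in the ordered real field with exponentiation. This structure is o-minimal (Wilkie, 1996), and every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). Hence $\{p_\theta(x|z)\}$ is a VC-subgraph class. Multiplication by the fixed positive function $\mathcal N(z;0,I)/q(z|x)$ preserves this property.

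That function also bounds $F$. Its $(1+\delta)$-th moment given $x$ is

$$\int\mathcal N(z;0,I)^{1+\delta}\,q(z|x)^{-\delta}\,dz.$$

By the assumption on the encoder, this Gaussian integral is bounded uniformly in $x$ for small $\delta$. Finally, $\mathbb E|\log p_*|<\infty$, because $p_*$ is either Gaussian or supported on a finite set. ∎
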